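\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsfonts}
\usepackage[margin=2.4cm]{geometry}
\newcommand{\p}{\mathsf{P}}
\newcommand{\e}{\mathsf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ent}{\widehat{H}_{n,k}}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{Lem}{Lemma}
\newtheorem{prop}{Proposition}

\begin{document}

\begin{center}
{\Large\bf Conditional Entropy Estimation and Feature Selection\\[2mm] under Strong Mixing}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vskip0.5cm
{\small\noindent
{\bf Abstract.}
The nearest neighbor estimate of conditional Shannon entropy due to Bulinski and Kozhevin is studied for stationary strongly mixing observations. The response takes finitely many values, and each of $p$ candidate vectors of factors has a density in $\R^d$, with $d$ fixed. No smoothness is assumed. For regular mixing rates $\alpha(h)$ that are not faster than polynomial, we find the sharp threshold for identifying, from $n$ observations, a relevant vector that has a fixed joint law with the response and a fixed entropy advantage. To first order on the logarithmic scale, the critical value of $p$ is $\prod_{2^l\le n}1/\alpha(2^l)$. Below it, minimization of the estimate with $k=\lfloor n/\log n\rfloor$ neighbors succeeds. Above it, every procedure fails in the worst case. For $\alpha(h)=h^{-b}$ the critical value is $n^{(b/2+o(1))\log_2 n}$, whereas the union bound stops near $n^b$. We also prove that, when $k\to\infty$ and $k/n\to0$, the estimate (with a natural convention on ties) is $L^2$-consistent for all strongly mixing sequences if and only if $k$ grows at least as a positive power of $n$.
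}

\section{Introduction}

Conditional entropy measures how much uncertainty about a response is left once certain factors are known. A common way to select features is therefore to estimate it for many candidate groups of factors and to keep the group with the smallest value. In medical and biological applications the candidates are numerous, and the data often form a single time series. The goal of this paper is to determine how many candidates can be examined with $n$ dependent observations.

We work in the mixed-pair model of Bulinski and Kozhevin \cite{BK}. The response $Y$ takes values in a finite set $M$, $\sharp M\ge2$, each with positive probability, and the vector $X$ has a density in $\R^d$. With $f(y|x)=\p(Y=y|X=x)$, the conditional entropy and the mutual information are
$$
H(Y|X)=-\e\log f(Y|X),\qquad I(X,Y)=H(Y)-H(Y|X).
$$
The estimate introduced in \cite{BK} counts how many of the $k$ nearest neighbors of an observation share its response. Its $L^2$-consistency was proved there for independent observations and $k\propto n^a$, $0<a<1$, under positivity, regularity and moment conditions on the density. Feature selection was named as the intended application. Other estimates for independent mixed data are studied in \cite{BDS} and \cite{GKOV}.

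For a stationary sequence $(Z_i)_{i\in\mathbb Z}$ put
$$
\alpha(h)=\sup|\p(A\cap B)-\p(A)\p(B)|,\qquad A\in\sigma\{Z_i,i\le0\},\;\;B\in\sigma\{Z_i,i\ge h\},
$$
and let $\rho(h)$ be the maximal correlation between the same two $\sigma$-algebras. The sequence is strongly mixing if $\alpha(h)\to0$ and $\rho$-mixing if $\rho(h)\to0$. One has $4\alpha(h)\le\rho(h)$. We refer to \cite{Bradley} for these notions.

For independent data, nearest neighbor regression is universally consistent when $k\to\infty$ and $k/n\to0$ (\cite{Stone}). For general ergodic data, no regression estimate is universally consistent (\cite{Nobel}). Local methods under mixing are treated, e.g., in \cite{Irle} and \cite{GHL}. Under absolute regularity one can couple the data with an independent sample (\cite{Berbee}, \cite{Yu}). That assumption is very restrictive when there are many factors. For instance, infinitely many independent copies of a $\rho$-mixing sequence form a $\rho$-mixing sequence, but it is absolutely regular only if it is finitely dependent.

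Under strong mixing one usually combines a deviation inequality with the union bound. This works well for exponential and subexponential rates (\cite{MPR}). If $\alpha(h)=O(h^{-b})$, however, the Fuk--Nagaev inequality (\cite{Rio}, Ch.~6) bounds the probability of a fixed deviation of one bounded sample mean only by about $n^{-b}$. So this method controls only about $n^b$ candidates.

We show that the true limit for this rate is $n^{(b/2+o(1))\log_2n}$. More generally, for regular rates that are at most polynomial, every dyadic time scale $2^l\le n$ contributes its own factor $1/\alpha(2^l)$. The estimate of \cite{BK} with $k=\lfloor n/\log n\rfloor$ attains the limit without knowledge of the mixing rate, and no procedure exceeds it. Moreover, the polynomial growth of $k$ assumed in \cite{BK} turns out to be exactly what consistency requires when nothing is known beyond strong mixing.

Our proofs compare a time window with its two halves, a scheme that is classical for variances of $\rho$-mixing sums (\cite{Ibragimov}). We apply it to the entropy of an empirical law and to an $\ell^r$-norm of the vector of all $p$ errors. The halves are decoupled by the Hilbert space covariance inequality of Dehling and Philipp \cite{DP}, whose constant does not depend on $p$.

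The main results are stated in Section 2 and the auxiliary ones in Section 3. The three theorems are proved in Sections 4, 5 and 6. The Appendix contains the proofs of the lemmas.

\section{Main results}

Given a sample $(X_1,Y_1),\dots,(X_n,Y_n)$ and $1\le k<n$, let $B_i$ be the smallest closed Euclidean ball with center $X_i$ that contains $X_{i'}$ for at least $k$ indices $i'\ne i$. Let $k(i)$ be the number of these indices, and let $\xi_i$ be the number of those among them with $Y_{i'}=Y_i$. Set
\begin{equation}\label{est}
\ent=-\frac1n\sum_{i=1}^n\log\frac{\xi_i+1}{k(i)}.
\end{equation}
Without ties among distances, $k(i)=k$ and \eqref{est} is the estimate of \cite{BK}. A convention is needed because dependent observations may have ties.

Let $\mu$ be the law of $X$. For $0<q<1$ denote by $B_q(x)$ the smallest closed ball with center $x$ and $\mu$-measure $q$. The population counterpart of \eqref{est} is
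$$
H_q(Y|X)=-\e\log f_q(Y|X),\qquad f_q(y|x)=\p(Y=y|X\in B_q(x)),
$$
taken at $q=k/n$. By Lemma \ref{tail} below, $H_q(Y|X)\ge H(Y|X)$, and $H_q(Y|X)\to H(Y|X)$ as $q\to0$.

Now let $Z_i=(Y_i,X_i^1,X_i^2,\dots)$, $i\in\mathbb Z$, be strictly stationary, where every $X_i^j$ has a density in $\R^d$. The vectors $X^j$ may depend on each other arbitrarily. For example, they may be all the $d$-element groups of some scalar factors. We write $\ent^j$ for \eqref{est} computed from $(X_i^j,Y_i)$, $i\le n$. Throughout, $d$ and $M$ are fixed.

\vskip0.2cm\noindent
{\bf Definition.} A function $g:[1,\infty)\to(0,\infty)$ is called admissible if it is nondecreasing and unbounded and $g(t)/\log(et)$ is nonincreasing. For such $g$ and a fixed $C_0\ge1$, let $\mathcal M(g)$ be the class of stationary sequences with $\alpha(h)\le C_0e^{-g(h)}$ for all $h\in\mathbb N$. Put
$$
\Lambda(t)=\frac1{\log2}\int_1^t g(u)\,\frac{du}u,\qquad\mbox{so that}\qquad \Lambda(n)\sim\sum_{l\ge0:\,2^l\le n}g(2^l).
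$$

\noindent
{\bf Remark 1.} The rate $h^{-b}$ corresponds to $g(t)=b\log(et)$, and then $\Lambda(n)\sim\frac b2\log n\,\log_2n$. The rate $(\log h)^{-b}$ gives $\Lambda(n)\sim b\log_2n\,\log\log n$. If $\gamma:\mathbb N\to[1,\infty)$ tends to infinity, then
$$
g(t)=\inf_{h\in\mathbb N}\gamma(h)\max\{1,\log(et)/\log(eh)\}
$$
is admissible and $g\le\gamma$ on $\mathbb N$. Hence every strongly mixing sequence lies in some $\mathcal M(g)$.

\begin{thm}\label{th1}
Let $g$ be admissible, $k=k_n\le n/4$ and
\begin{equation}\label{cond}
\limsup_{n\to\infty}\frac{\log p_n+\Lambda(n/k_n)}{\Lambda(n)}<1.
\end{equation}
Then, uniformly over the sequences $Z\in\mathcal M(g)$ of the above form,
\begin{equation}\label{conv}
\e\max_{j\le p_n}\big(\ent^j-H_{k/n}(Y|X^j)\big)^2\to0,\quad n\to\infty.
\end{equation}
\end{thm}

To state the selection problem, fix a law $P^*$ of a mixed pair $(X,Y)$ and a number $\kappa$ with $0<\kappa\le I(X,Y)$. Let $\mathcal S(g,p)$ consist of the sequences $(Y_i,X_i^1,\dots,X_i^p)$ in $\mathcal M(g)$ for which there is an index $j^*$ such that $(X^{j^*},Y)$ has law $P^*$ and
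$$
H(Y|X^j)\ge H(Y|X^{j^*})+\kappa,\qquad j\ne j^*.
$$

\begin{thm}\label{th2}
Let $g$ be admissible, and let $P^*$ and $\kappa$ be as above.

{\rm(i)} If $\limsup\log p_n/\Lambda(n)<1$ and $J_n$ minimizes $\ent^j$ over $j\le p_n$, with $k=\lfloor n/\log n\rfloor$, then
$$
\inf_{\mathcal S(g,p_n)}\p(J_n=j^*)\to1.
$$
The same holds for any $k_n=o(n)$ satisfying \eqref{cond}.

{\rm(ii)} If $\liminf\log p_n/\Lambda(n)>1$, then, for arbitrary rules $J_n=J_n(Z_1,\dots,Z_n)$,
$$
\inf_{\mathcal S(g,p_n)}\p(J_n=j^*)\to0.
$$
This remains true if one requires in addition that $\rho(h)\le e^{-g(h)}$ and that the vectors $X_1^j$, $j\ne j^*$, are independent of each other and of $(X_1^{j^*},Y_1)$.
\end{thm}

Thus, for the rate $h^{-b}$, the critical sample size for selection among $p$ candidates satisfies $\log_2n\sim\sqrt{(2/b)\log_2p}$. The next theorem concerns the case where no rate is given.

\begin{thm}\label{th3}
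Let $k_n\to\infty$ and $k_n/n\to0$. Relation \eqref{conv} holds for every strongly mixing sequence $Z$ of the above form if and only if
\begin{equation}\label{two}
\liminf_{n\to\infty}\frac{\log k_n}{\log n}>0\qquad\mbox{and}\qquad\limsup_{n\to\infty}\frac{\log p_n}{\log n}<\infty.
\end{equation}
\end{thm}

\begin{cor}\label{c1}
Let $k_n\to\infty$ and $k_n/n\to0$. If the first condition in \eqref{two} holds, then $\ent\to H(Y|X)$ in $L^2$ for every stationary strongly mixing sequence of mixed pairs. If it fails, there is a $\rho$-mixing sequence in which $X_1$ is standard Gaussian and independent of $Y_1$, $Y_1$ is uniform on $M$, and $\ent\to0$ in probability along a subsequence.
\end{cor}

The proofs also give the threshold in the uniform law of large numbers. Here the state space of $Z$ is arbitrary.

\begin{cor}\label{c2}
Let $g$ be admissible. If $\limsup\log p_n/\Lambda(n)<1$, then, uniformly over $Z\in\mathcal M(g)$ and measurable functions $\varphi_j$ with values in $[0,1]$,
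$$
\e\max_{j\le p_n}\Big|\frac1n\sum_{i=1}^n\varphi_j(Z_i)-\e\varphi_j(Z_1)\Big|\to0.
$$
If $\liminf\log p_n/\Lambda(n)>1$, this fails for some $Z\in\mathcal M(g)$ and some $\varphi_1,\varphi_2,\dots$
\end{cor}

\noindent
{\bf Remark 2.} For $k\propto n^a$, condition \eqref{cond} holds whenever $\limsup\log p_n/\Lambda(n)<a$. So the choice made in \cite{BK} gives the optimal order of $\log p_n$. We do not claim that the constant in \eqref{cond} is the best one for such $k$. Thresholds for rates faster than polynomial are not considered.

\section{Auxiliary results}

For admissible $g$ one has $g(n^s)\ge sg(n)$, $0\le s\le1$, and $\Lambda$ is convex in $\log t$. Therefore
\begin{equation}\label{L1}
\tfrac12g(n)\log_2n\le\Lambda(n)\le g(n)\log_2n,\qquad\Lambda(n^s)\le s\Lambda(n),
\end{equation}
\begin{equation}\label{L2}
\Lambda(v)-\Lambda(u)\le2\,\frac{\log(v/u)}{\log n}\,\Lambda(n),\qquad1\le u\le v\le n.
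\end{equation}
We also use two facts from \cite{Bradley}, Section 5. Adjoining an independent i.i.d.\ sequence does not change $\alpha(h)$. For countably many independent sequences, the coefficient $\rho(h)$ of the joint sequence is the supremum of the individual ones (the Cs\'aki--Fischer theorem).

Let $P$ be the law of one observation. For a finite index set $I$, let $P_I$ be the empirical law of the observations with indices in $I$. Given a finite measurable partition of the state space, put
$$
\Delta(I)=\sum_A|P_I(A)-P(A)|,\qquad\Delta_n=\Delta(\{1,\dots,n\}),
$$
where $A$ runs over the cells. Note that $\Delta(I)\le2$, and that $\sharp I\cdot\Delta(I)$ is subadditive over disjoint sets $I$.

The first two lemmas hold for any points $(X_i,Y_i)$, random or not. Put $w_i=(\xi_i+1)/(k(i)+1)$. Then $\ent$ differs from $-\frac1n\sum_i\log w_i$ by at most $1/k$.

\begin{Lem}\label{tail}
There is $C_1=C_1(d,M)$ such that, for $0<\tau\le1$ and $0<q<1$,
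$$
\frac1n\sum_{i=1}^n\Big(\log\frac\tau{w_i}\Big)_+\le C_1\tau,\qquad\e\Big(\log\frac\tau{f_q(Y|X)}\Big)_+\le C_1\tau.
$$
In particular $|\ent|\le C_1+1$. Moreover, $H(Y|X)\le H_q(Y|X)\le C_1$, and $H_q(Y|X)\to H(Y|X)$ as $q\to0$.
\end{Lem}

The next lemma says that the nearest neighbor estimate is controlled by a single histogram with $O(n/k)$ cells, whatever the density may be.

\begin{Lem}\label{geom}
For each $\varepsilon>0$ there is $C=C(d,M,\varepsilon)$ with the following property. For every law $P$ of a mixed pair and all integers $k,n$ with $C\le k\le n/4$, there is a Borel partition of $\R^d\times M$ into at most $Cn/k$ cells, depending only on $P$ and $k/n$, such that $\Delta_n\le1/C$ implies $|\ent-H_{k/n}(Y|X)|\le\varepsilon$.
\end{Lem}

\begin{Lem}[cf.\ \cite{DP}]\label{hilb}
Let $U$ and $V$ take values in the unit ball of a Euclidean space of any finite dimension. Suppose they are measurable with respect to $\sigma\{Z_i,i\le t\}$ and $\sigma\{Z_i,i\ge t+h\}$, respectively. Then $\e\langle U,V\rangle\le\langle\e U,\e V\rangle+8\alpha(h)$.
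\end{Lem}

\begin{Lem}\label{one}
Let $g$ be admissible and $0<\eta<1$. Then $\e\Delta_N\to0$ as $N\to\infty$, uniformly over $Z\in\mathcal M(g)$ and over partitions with at most $N^{1-\eta}$ cells.
\end{Lem}

\begin{Lem}\label{mid}
Let $r\ge1$ and $G>0$. Let $u,v\in\R^p$ have nonnegative coordinates and $\|u\|_r=\|v\|_r=1$. Then
$$
\Big\|\frac{u+v}2\Big\|_r^r\le e^{G^2/(2r)}\Big(\sum_j(u_jv_j)^{r/2}+2e^{-G}\Big).
$$
\end{Lem}

Both counterexamples use the following construction. A cluster is a pair $(D,v)$, where $D\subset\mathbb Z$ is finite and nonempty and the mark $v$ belongs to a finite set. Consider a Poisson process of clusters with a shift-invariant intensity $\omega$, such that the clusters containing $0$ have finite total intensity. Let $W_i$ list, for each $v$, the number of clusters with mark $v$ that contain $i$.

\begin{Lem}\label{pois}
The coefficient $\rho(h)$ of $(W_i)$ does not exceed the supremum of $\langle\varphi,\psi\rangle_{\ell^2(\omega)}$ over unit vectors of the form $\varphi=\varphi(D\cap(-\infty,0],v)$ and $\psi=\psi(D\cap[h,\infty),v)$, where $\varphi(\varnothing,v)=\psi(\varnothing,v)=0$.
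\end{Lem}

We shall combine this with Hilbert's inequality: the matrix $(1/(a+b))_{a\ge0,\,b\ge1}$ has norm $\pi$ on $\ell^2$.

\section{Proof of Theorem \ref{th1}}

The main part of the proof is the following statement about histograms.

\begin{prop}\label{pr}
Let $g$ be admissible and $0<\eta<1/8$. Let $Z\in\mathcal M(g)$, and let $\Delta^1,\dots,\Delta^p$ correspond to $p$ partitions with at most $m$ cells each, where
\begin{equation}\label{pm}
\log p+\Lambda(m)\le(1-8\eta)\Lambda(n).
\end{equation}
Then $\e\max_{j\le p}\Delta_n^j\to0$ as $n\to\infty$, uniformly in $Z$, $p$, $m$ and the partitions.
\end{prop}

{\it Proof.} Fix $\varepsilon\in(0,1)$. Constants and $o(1)$ terms below depend only on $g,C_0,\eta,\varepsilon$. By \eqref{L2} and \eqref{pm}, $m\le n^{1-4\eta}$. Put
$$
Q=\lceil n^\eta\rceil,\qquad l_0=\lceil\log_2(mn^\eta)\rceil,\qquad l_1=\lfloor(1-2\eta)\log_2n\rfloor,\qquad G_l=g(2^l).
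$$
Define $\lambda>0$ by $2e^{-2\eta/\lambda}=\varepsilon$, and let $r=\lambda\Lambda(n)$. Uniformly in $l_0\le l\le l_1$,
\begin{equation}\label{sizes}
G_l\to\infty,\qquad G_l/r=O(1/\log n),\qquad1/Q=o(G_l/r).
\end{equation}
Also, by \eqref{L2} and \eqref{pm},
\begin{equation}\label{budget}
\sum_{l=l_0}^{l_1}G_l\ge\Lambda(2^{l_1})-\Lambda(2^{l_0})\ge\log p+(2\eta-o(1))\Lambda(n).
\end{equation}

Step 1. Let $l_0\le l\le l_1$, and let $I$ consist of $Q-1$ consecutive blocks of length $2^l$. We show that, for large $n$ and every $j$,
\begin{equation}\label{single}
\p(\Delta^j(I)>2\varepsilon)\le Ce^{-G_l}.
\end{equation}
We have $2^l\ge n^\eta$ and $m\le(2^l)^{1-\eta}$. By Lemma \ref{one}, the value of $\Delta^j$ on a block has mean at most $\varepsilon$. Let $\zeta_1,\dots,\zeta_{Q-1}$ be these values minus their mean, and let $\bar\zeta$ be their average. Then $|\zeta_u|\le2$ and $\Delta^j(I)\le\varepsilon+\bar\zeta$.

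Fix an integer $s\ge g(1)/\eta$ and expand $\e\bar\zeta^{2s}$ in the usual way. Suppose that one of the indices in $\zeta_{u_1}\cdots\zeta_{u_{2s}}$ differs by at least $2$ from all the others. Apply the bound $|{\rm cov}(\xi,\xi')|\le4\alpha\|\xi\|_\infty\|\xi'\|_\infty$ on both sides of that block. It shows that the mean of the product is at most $8\cdot4^s\alpha(2^l)$. Every other tuple splits into at most $s$ groups of neighboring indices, so there are $O(Q^s)$ such tuples. Thus $\e\bar\zeta^{2s}\le C(\alpha(2^l)+Q^{-s})$. Since $e^{-G_l}\ge(en)^{-g(1)}$, Markov's inequality gives \eqref{single}.

Step 2. For an interval $I$ define the vector
$$
x(I)=\big((\Delta^j(I)-2\varepsilon)_+\big)_{j\le p}.
$$
It satisfies $\|x(I)\|_r\le2p^{1/r}\le2e^{1/\lambda}$. Let $N_l=Q2^l$, and let $\Gamma_l$ and $\Theta_l$ be the first and the second moments of $\|x([1,N_l])\|_r$. We estimate how they change when the window is doubled.

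Take $I=[1,N_l-2^l]$ and $I'=I+N_l$. Put $A_l=\|x(I)\|_r$ and $A_l'=\|x(I')\|_r$. Removing a fraction $1/Q$ of the observations changes $\Delta^j$ by at most $2/Q$. By this and by convexity,
\begin{equation}\label{halves}
\|x([1,N_{l+1}])\|_r\le\Big\|\frac{x(I)+x(I')}2\Big\|_r+O(1/Q).
\end{equation}
For the same reason $\e A_l=\Gamma_l+O(1/Q)$ and $\e A_l^2=\Theta_l+O(1/Q)$. The triangle inequality in \eqref{halves} now gives
$$
\Theta_{l+1}\le\Theta_l-\tfrac14\e(A_l-A_l')^2+O(1/Q).
$$
Summing over $l$ and applying the Cauchy--Schwarz inequality, we obtain
\begin{equation}\label{var}
\sum_{l=l_0}^{l_1}\e|A_l-A_l'|=O(\sqrt{\log n}).
\end{equation}

Step 3. Let $U$ be the vector with coordinates $U_j=(x_j(I)/A_l)^{r/2}$, with $U=0$ if $A_l=0$. Define $U'$ from $I'$ in the same way. Both vectors lie in the Euclidean unit ball, and $\e U=\e U'$. By the Cauchy--Schwarz inequality and \eqref{single},
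$$
\|\e U\|_2^2\le\sum_j\p(U_j>0)\,\e U_j^2\le Ce^{-G_l}.
$$
Lemma \ref{hilb} yields $\e\langle U,U'\rangle\le C'e^{-G_l}$, with $C'$ independent of $p$. Hence the event $\{\langle U,U'\rangle\le G_le^{-G_l}\}$ has probability $1-o(1)$.

Suppose that this event occurs and $A_lA_l'>0$. Put $u=x(I)/A_l$ and $v=x(I')/A_l'$. By Lemma \ref{mid} and \eqref{sizes},
$$
\Big\|\frac{u+v}2\Big\|_r\le\exp\Big\{\frac{G_l^2}{2r^2}+\frac{\log(G_l+2)-G_l}r\Big\}=1-(1-o(1))\frac{G_l}r.
$$
Moreover, $\|A_lu+A_l'v\|_r\le|A_l-A_l'|+\min(A_l,A_l')\|u+v\|_r$. Therefore, on this event,
$$
\Big\|\frac{x(I)+x(I')}2\Big\|_r\le\frac{A_l+A_l'}2-(1-o(1))\frac{G_l}r\min(A_l,A_l'),
$$
and this is trivially true also when $A_lA_l'=0$. Off the event we use the triangle inequality. The variables $A_l$, $A_l'$ are bounded, and $\e\min(A_l,A_l')=\e A_l-\frac12\e|A_l-A_l'|$. So \eqref{halves} and \eqref{sizes} imply
$$
\Gamma_{l+1}\le\Big(1-\frac{G_l}r\Big)\Gamma_l+\frac{G_l}r\big(\e|A_l-A_l'|+o(1)\big).
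$$

Step 4. Iterate this inequality from $l_0$ to $l_1$. By \eqref{sizes} and \eqref{var}, the error terms add up to $o(1)$. Using \eqref{budget} we get
$$
\Gamma_{l_1+1}\le2p^{1/r}\exp\Big\{-\frac1r\sum_{l=l_0}^{l_1}G_l\Big\}+o(1)\le2e^{-2\eta/\lambda}+o(1)=\varepsilon+o(1).
$$
Thus $\e\max_j\Delta_N^j\le3\varepsilon+o(1)$ for $N=N_{l_1+1}\le4n^{1-\eta}$. Split $[1,n]$ into intervals of length $N$ and a remainder of length $o(n)$. Subadditivity gives the same bound for $\e\max_j\Delta_n^j$. As $\varepsilon$ is arbitrary, the proposition follows. $\square$

\vskip0.2cm
Now assume \eqref{cond}. By \eqref{L2}, $k_n\to\infty$. Fix $\varepsilon>0$, and for each $j$ take the partition that Lemma \ref{geom} provides for the law of $(X^j,Y)$. It has at most $m=Cn/k$ cells, and $\Lambda(m)=\Lambda(n/k)+o(\Lambda(n))$ by \eqref{L2}. Hence \eqref{pm} holds for some $\eta$ and all large $n$. By Proposition \ref{pr} and Lemma \ref{geom},
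$$
\p\Big(\max_{j\le p_n}|\ent^j-H_{k/n}(Y|X^j)|>\varepsilon\Big)\le\p\Big(\max_{j\le p_n}\Delta_n^j>1/C\Big)\to0
$$
uniformly over $\mathcal M(g)$. The maximum on the left is bounded by Lemma \ref{tail}, so \eqref{conv} follows. $\square$

\section{Proof of Theorem \ref{th2}}

For $k=\lfloor n/\log n\rfloor$ one has $\Lambda(n/k)=o(\Lambda(n))$, so \eqref{cond} holds in both cases of (i). Put $e_n=\max_j|\ent^j-H_{k/n}(Y|X^j)|$, and let $H^*$ be the conditional entropy under $P^*$. By Lemma \ref{tail},
$$
\ent^{j^*}\le H^*+o(1)+e_n,\qquad\ent^j\ge H^*+\kappa-e_n\quad(j\ne j^*),
$$
where $o(1)$ depends only on $P^*$ and $k/n$. Thus (i) follows from Theorem \ref{th1}. The proof of (ii) takes two steps.

Step 1. Fix $\delta>0$. We construct a stationary $\{0,1\}$-valued sequence $(S_i)$ such that $\rho(h)\le e^{-g(h)}$, $c:=\p(S_1=1)\le\min_yP^*(Y=y)$ and
\begin{equation}\label{persist}
s_n:=\p(S_1=\dots=S_n=1)\ge\exp\{-(1+\delta+o(1))\Lambda(n)\}.
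\end{equation}
Put $g(u)=g(1)$ for $u<1$, and define
$$
\theta(u)=K+\frac{1+\delta}{\log2}\,g(u),\qquad F(t)=c_0\exp\Big\{-\int_1^t\theta(u)\frac{du}u\Big\}.
$$
Since $g(t/4)\sim g(t)\sim g(t+1)$, we can fix $K\ge2$ so large that
\begin{equation}\label{K}
\pi\,\theta(t+1)\,2^{-\theta(t/4)}\le e^{-g(t)},\qquad t\ge1.
\end{equation}
As clusters take the intervals of $\mathbb Z$, with a single mark. An interval of $t$ points has intensity $F(t)-F(t+1)$. Let $S_i=1$ if $i$ belongs to some cluster, and $S_i=0$ otherwise.

The mean number of clusters containing $i$ is $\sum_tF(t)\le2c_0$. So the condition on $c$ holds for small $c_0$. The intervals that start at $1$ and reach $n$ have total intensity $F(n)$. Hence $s_n\ge1-e^{-F(n)}$, which gives \eqref{persist} because $\log n=o(\Lambda(n))$.

It remains to bound $\rho(h)$. For $a,b\ge1$, the intervals with trace $[1-a,0]$ on $(-\infty,0]$ have total intensity $F(a)$. Those with trace $[h,h+b-1]$ on $[h,\infty)$ have total intensity $F(b)$. Exactly one interval has both traces, and it has $t=a+b+h-1$ points. By Lemma \ref{pois}, $\rho(h)$ is at most the norm of the matrix with entries
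$$
\frac{F(t)-F(t+1)}{\sqrt{F(a)F(b)}}\le\frac{\theta(t+1)}t\cdot\frac{F(t)}{\sqrt{F(a)F(b)}}.
$$
Put $a'=\max(a,t/4)$ and $b'=\max(b,t/4)$. Since $a+b\le t$, we have $a'b'\le t^2/4$. Therefore
$$
\log\frac{F(a)F(b)}{F(t)^2}\ge\theta(t/4)\log\frac{t^2}{a'b'}\ge\theta(t/4)\log4.
$$
By \eqref{K}, each entry is at most $e^{-g(h)}/(\pi(a+b))$. Hilbert's inequality gives $\rho(h)\le e^{-g(h)}$.

Step 2. Let $\mu$ be the law of $X$ under $P^*$, and let $\mu_y$ be its conditional law given $Y=y$. By the choice of $c$, $\nu_y=(\mu-c\mu_y)/(1-c)$ is a probability measure. Take i.i.d.\ responses $Y_i$ with the law prescribed by $P^*$. Independently, take independent copies $S^1,S^2,\dots$ of $S$. Given all these variables, draw the $X_i^j$ independently, from $\mu_{Y_i}$ if $S_i^j=1$ and from $\nu_{Y_i}$ otherwise. Call the resulting law $\p_0$. Under $\p_0$ the variables $Y_1,X_1^1,X_1^2,\dots$ are independent, and each $X_1^j$ has law $\mu$.

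Define $\p_j$ in the same way, but with $S^j$ replaced by the constant $1$. By the Cs\'aki--Fischer theorem, $\rho(h)\le e^{-g(h)}$ under all these laws. For $1\le j\le p_n$, the response and the first $p_n$ vectors form under $\p_j$ a sequence in $\mathcal S(g,p_n)$ with $j^*=j$. This sequence has the additional properties listed in (ii).

The law of the sample under $\p_j$ equals its law under $\p_0$ conditioned on $S_1^j=\dots=S_n^j=1$. Hence $\p_j(J_n=j)\le\p_0(J_n=j)/s_n$, and
$$
\min_{j\le p_n}\p_j(J_n=j)\le\frac1{p_ns_n}.
$$
By \eqref{persist}, the right side tends to zero if $\delta$ is small enough. $\square$

\section{Proof of Theorem \ref{th3}}

Step 1. Assume \eqref{two}. By Remark 1, a given strongly mixing sequence lies in some $\mathcal M(g)$. We have $k_n\ge n^a$ for some $a>0$ and all large $n$. By \eqref{L1}, $\Lambda(n/k_n)\le(1-a)\Lambda(n)$ and $\log p_n=o(\Lambda(n))$. So Theorem \ref{th1} applies.

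Step 2. Suppose that $\liminf\log k_n/\log n=0$. We construct the sequence described in Corollary \ref{c1}. The binary digits of a uniform vector will be generated in groups, by one cluster process per group.

Put $\theta_l=1/(l+1)$ and $R_0=0$. For $l=1,2,\dots$ choose successively $n_l>n_{l-1}$ (with $n_0=1$) and $b_l\in\mathbb N$ such that
\begin{equation}\label{nl}
l\,2^{dR_{l-1}}k_{n_l}n_l^{-\theta_l}\le1/l,\qquad2^{b_l}\ge n_l^5,
\end{equation}
and set $R_l=R_{l-1}+b_l$. For fixed $l$ define
$$
F(t)=(1+\min(t,n_l))^{-\theta_l},\qquad\gamma(t)=F(t-1)-F(t),\qquad\chi=F(n_l)=1-\sum_{t\ge1}\gamma(t).
$$
At stage $l$ the set $\{t_0<\dots<t_s\}$ has intensity $l\chi^2\prod_{i=1}^s\gamma(t_i-t_{i-1})$. This intensity is spread evenly over the marks $v=(v_y)_{y\in M}$ with $v_y\in\{0,\dots,2^{b_l}-1\}^d$. Different stages are independent.

The clusters containing a given point have total intensity $l$. Seen from that point, such a cluster consists of two independent terminating renewal sequences, one in each direction, with step probabilities $\gamma(t)$. Let $-a$ be the last point of a cluster in $(-\infty,0]$, and let $b$ be its first point in $[1,\infty)$. The clusters with given $a$ have intensity $lF(a)$, those with given $b$ have intensity $lF(b-1)$, and those with given $(a,b)$ have intensity $l\gamma(a+b)$. Given $a$, $b$ and the mark, the two traces are independent. Each of them has the same law as when only its own endpoint is given. Furthermore, $\gamma(t)\le\theta_lF(t-1)/t$, so that
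$$
\frac{\gamma(a+b)}{\sqrt{F(a)F(b-1)}}\le\frac{\theta_l}{a+b}.
$$
By Lemma \ref{pois} and Hilbert's inequality, the coefficients of stage $l$ satisfy $\rho_l(h)\le\rho_l(1)\le\pi\theta_l$.

Steps have length at most $n_l$. So, given its trace on $(-\infty,0]$ and its mark, a cluster reaches $[h,\infty)$ with probability at most $(1-\chi)^{h/n_l-1}$. By Lemma \ref{pois} and the Cauchy--Schwarz inequality, $\rho_l(h)\to0$ for each $l$. The two bounds give $\sup_l\rho_l(h)\to0$ as $h\to\infty$.

At each stage, let every site $i$ independently choose one of the clusters containing it, uniformly at random. Let $V_i^l=(V^l_{i,y})_{y\in M}$ be the mark of that cluster. If there is no such cluster, let $V_i^l$ be a new uniform mark. Take $Y_i$ i.i.d.\ uniform on $M$ and independent of all this. Put
$$
T_i=\sum_{l\ge1}2^{-R_l}V^l_{i,Y_i},\qquad X_i=\Phi^{-1}(T_i),
$$
where the standard normal quantile function acts on each coordinate. Then $T_i$ is uniform on $[0,1]^d$ and independent of $Y_i$. By the Cs\'aki--Fischer theorem, $(X_i,Y_i)$ is $\rho$-mixing.

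Step 3. We show that $\ent\to0$ in probability for $n=n_l$, $l\to\infty$. Call two covered sites in $[1,n]$ equivalent if they chose the same cluster at stage $l$, have the same response, and have the same first $l-1$ terms in the series for $T_i$. The mean number of stage $l$ clusters meeting $[1,n]$ is $l\sum_{0\le t<n}F(t)\le2ln^{1-\theta_l}$. Each cluster gives at most $\sharp M\,2^{dR_{l-1}}$ classes. By \eqref{nl}, the mean fraction of sites that are uncovered or lie in a class with at most $k$ elements does not exceed $e^{-l}+2\sharp M/l$.

With probability tending to one, all coordinates of $T_1,\dots,T_n$ lie in $[n^{-2},1-n^{-2}]$. On this interval $\Phi^{-1}$ has Lipschitz constant at most $2n^2$. Equivalent sites then satisfy $\|X_i-X_{i'}\|\le u:=2\sqrt d\,n^22^{-R_l}$.

If $Y_i\ne Y_{i'}$, then $V^l_{i,Y_i}$ and $V^l_{i',Y_{i'}}$ are independent and uniform, given the responses and the other stages. Also, $\Phi^{-1}$ does not decrease distances. So the probability that two sites in $[1,n]$ with different responses have $\|X_i-X_{i'}\|\le u$ is at most $n^2(4\sqrt d\,n^2+1)2^{-b_l}$, which tends to zero.

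Consequently, $w_i=1$ for all but a fraction of the sites that tends to zero in probability. Lemma \ref{tail}, with $\tau$ arbitrarily small, gives $\ent\to0$ in probability. On the other hand, $H_q(Y|X)=\log\sharp M$ for all $q$. Taking $X^j=X$ for all $j$, we see that \eqref{conv} fails.

Step 4. Suppose that only the second condition in \eqref{two} fails. By Remark 1 and \eqref{L1}, there is an admissible $g$ with $\Lambda(n)=o(\log p_n)$ along a subsequence. Take any $P^*$ with $I(X,Y)>0$ and the law $\p_0$ from Section 5. Along this subsequence $p_ns_n\to\infty$. So, with probability tending to one, $S_1^j=\dots=S_n^j=1$ for some $j\le p_n$. For the first such $j$, the pairs $(X_i^j,Y_i)$, $i\le n$, are i.i.d.\ with law $P^*$. By Step 1 and Lemma \ref{tail}, the corresponding estimate tends in probability to $H^*<H(Y)$. But $H_q(Y|X^j)=H(Y)$ for all $j$, so \eqref{conv} fails. $\square$

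\vskip0.2cm
{\it Proof of Corollary \ref{c1}.} The first claim follows from Theorem \ref{th3} with $p_n=1$ and Lemma \ref{tail}. The second was proved in Steps 2 and 3. $\square$

\vskip0.2cm
{\it Proof of Corollary \ref{c2}.} For fixed $m$, apply Proposition \ref{pr} to the partitions generated by $\lfloor m\varphi_j\rfloor$. The deviation of the $j$-th sample mean is at most $\Delta_n^j+1/m$, and $m$ is arbitrary. For the second claim take $Z_i=(S_i^j)_{j\ge1}$ from Section 5 and $\varphi_j(Z_i)=S_i^j$. For small $\delta$ we have $p_ns_n\to\infty$. So, with probability tending to one, some sample mean equals $1$, while $c\le1/2$. $\square$

\section*{Appendix}

{\it Proof of Lemma \ref{tail}.}
Let $\nu$ be a probability measure on $\R^d\times M$. Let $B(x)$ be closed balls centered at $x$, and put $w(x,y)=\nu(B(x)\times\{y\})/\nu(B(x)\times M)$. Both $w_i$ and $f_q$ have this form. (In the empirical case, balls of radius zero may be slightly enlarged.)

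By the Besicovitch theorem (\cite{Mattila}, Theorem 2.7), any bounded part of the set $\{x:w(x,y)\le t\}$ is covered by some of its own balls $B(x)$, with overlap at most $c_d$. Summing over these balls and over $y$ gives $\nu(w\le t)\le C_1t$ with $C_1=c_d\sharp M$. Hence
$$
\int\Big(\log\frac\tau w\Big)_+d\nu=\int_0^\infty\nu(w<\tau e^{-s})\,ds\le C_1\tau.
$$
The bound $H_q\ge H$ is Gibbs' inequality, since $f_q(\cdot|x)$ is a probability vector. By the Lebesgue differentiation theorem, $f_q(Y|X)\to f(Y|X)$ a.s. The displayed bound gives uniform integrability, and so $H_q\to H$. $\square$

\vskip0.2cm
{\it Proof of Lemma \ref{geom}.}
Put $q=k/n$. The number $\sigma\in(0,1/3)$ will be chosen at the end. Step 1 is a measure version of the separator property of neighbor graphs \cite{MTTV}, proved here with randomly shifted dyadic cubes as in \cite{Arora}. Step 2 is the cutting argument of \cite{Clarkson} and \cite{HW}.

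Step 1. We claim that there is $L=L(d,\sigma)\ge1$ with the following property. The space $\R^d$ splits into at most $2/q$ regions of $\mu$-measure at most $2^dLq$ each, and $B_{2q}(x)$ lies in a single region for all $x$ in a Borel set $E$ with $\mu(E)\ge1-\sigma$.

Choose $R$ so large that $(-R,R)^d$ has measure at least $1-q$ and contains $B_{2q}(x)$ for all $x$ outside a set of measure at most $\sigma/3$. For $u\in[-R,R]^d$ consider the dyadic subcubes of $K_0=u+[-2R,2R)^d$. Initially the remainder is $K_0$. While the remainder has measure at least $Lq$, select a smallest subcube whose intersection with the remainder has measure at least $Lq$. Declare this intersection a region and remove it. By minimality its measure is less than $2^dLq$, and at most $1/(Lq)$ cubes are selected. The final remainder and $\R^d\setminus K_0$ are two more regions.

If a ball $B_{2q}(x)\subset K_0$ does not lie in one region, it meets the boundary of a selected cube of side $s\le2R$. Let $\varrho$ be its radius and put $\beta=\sigma/(6d)$.

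Suppose first that $\varrho<\beta s$. Then the ball meets a wall of the dyadic grid whose side is the least number $4R2^{-i}$ exceeding $\varrho/\beta$. For uniformly distributed $u$ this has probability at most $2d\beta$. So we can fix $u$ for which such $x$ form a set of measure at most $\sigma/3$.

Suppose next that $\varrho\ge\beta s$. Then the ball contains a ball of radius $\beta s$ that meets the closed cube. Hence it contains a point of a fixed $\beta s$-net of the $\beta s$-neighborhood of that cube. This net can be taken to have at most $c(d,\beta)$ points. By Stone's lemma (\cite{GKKW}, Lemma 6.2), $\mu\{x:z\in B_{2q}(x)\}\le c_d'q$ for every point $z$. So such $x$ form a set of measure at most $c(d,\beta)c_d'/L$, which is at most $\sigma/3$ for large $L$. This proves the claim.

Step 2. Let $\nu$ be an absolutely continuous probability measure on $\R^d$ and let $\sigma'>0$. We find a partition with at most $c(d,\sigma')$ cells such that, for every ball, the cells meeting both the ball and its complement have total $\nu$-measure at most $\sigma'$.

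Every ball has the form $\{\varphi\ge0\}$, where $\varphi$ belongs to the $(d+2)$-dimensional space $\mathcal V$ of functions $a\|x\|^2+\langle b,x\rangle+c$. The sets $\{\min_i\varphi_i<0<\max_i\varphi_i\}$ with $\varphi_1,\dots,\varphi_{d+2}\in\mathcal V$ form a Vapnik--Chervonenkis class. By the $\varepsilon$-net theorem, there is a finite set $N$, of size bounded in terms of $d$ and $\sigma'$, that meets each of these sets of measure greater than $\sigma'$. Add $d+2$ points so that only $\varphi=0$ vanishes on $N$.

The hyperplanes $\{\varphi:\varphi(z)=0\}$, $z\in N$, divide $\mathcal V$ into pointed polyhedral cones. Take a generator of each extreme ray, and partition $\R^d$ according to the signs of these boundedly many functions. By Carath\'eodory's theorem, any $\varphi\ne0$ is a positive combination of at most $d+2$ generators $\varphi_i$ of one cone. These never have opposite strict signs on $N$, and their zero sets are $\nu$-null. Hence $\{\min_i\varphi_i\le0\le\max_i\varphi_i\}$ is a union of cells of measure at most $\sigma'$. On every other cell, $\varphi$ has constant sign, as required.

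Apply this inside each region of positive measure, with $\nu$ the normalized restriction of $\mu$ and $\sigma'=\sigma/(2^dL)$. Refine the cells according to membership in $E$ and to the values $\lfloor f_q(y|x)/\sigma\rfloor$, $y\in M$. Finally, take products with the singletons of $M$. The resulting partition has at most $C(d,M,\sigma)/q$ cells.

Step 3. Assume that $k\ge1/\sigma$ and $\Delta_n\le\sigma^2/(2^dL)$. Call a region bad if the cells over it contribute more than $\sigma q$ to $\Delta_n$. The bad regions have total measure at most $2^dL\Delta_n/\sigma\le\sigma$. So, for all but a fraction $3\sigma$ of the indices $i$, the point $x=X_i$ lies in $E$ and in a region that is not bad.

For such $x$, any ball $B\subset B_{2q}(x)$ and any $M'\subset M$, inner and outer approximation by cells gives
$$
|P_{[1,n]}(B\times M')-P(B\times M')|\le2\sigma q.
$$
It follows that $B_{(1-3\sigma)q}(x)\subset B_i\subset B_{(1+3\sigma)q}(x)$. Consequently,
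$$
\Big|\frac{\xi_i+1}k-f_q(Y_i|X_i)\Big|\le5\sigma,\qquad\Big|\frac{k(i)+1}k-1\Big|\le5\sigma,\qquad|w_i-f_q(Y_i|X_i)|\le10\sigma.
$$
On $[0,1]$, the function $\psi(t)=-\log\max(t,\tau)$ is bounded by $1/\tau$ and has Lipschitz constant $1/\tau$. On each cell $f_q$ varies by at most $\sigma$. Therefore
$$
\Big|\frac1n\sum_i\psi(w_i)-\e\psi(f_q(Y|X))\Big|\le\frac{3\sigma+10\sigma+\sigma+\Delta_n}\tau\le\frac{15\sigma}\tau.
$$
By Lemma \ref{tail}, $|\ent-H_q(Y|X)|\le\sigma+2C_1\tau+15\sigma/\tau$. It remains to choose first $\tau$ and then $\sigma$ small enough. $\square$

\vskip0.2cm
{\it Proof of Lemma \ref{hilb}.}
By uniform approximation we may assume that $U=u_i$ on $A_i$ and $V=v_j$ on $A_j'$ for finite partitions $(A_i)$ and $(A_j')$. Put $c_{ij}=\p(A_i\cap A_j')-\p(A_i)\p(A_j')$. Then $|\sum c_{ij}s_it_j|\le4\alpha(h)$ for all signs $s_i,t_j$. Grothendieck's inequality, whose constant is less than $2$, gives $\sum c_{ij}\langle u_i,v_j\rangle\le8\alpha(h)$. $\square$

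\vskip0.2cm
{\it Proof of Lemma \ref{one}.}
Put
$$
h=\lfloor N^{\eta/3}\rfloor,\qquad L_0=\lceil(1-\eta)\log_2N\rceil,\qquad L=\lfloor(1-2\eta/3)\log_2N\rfloor.
$$
Using independent randomization, split each cell $A$ into $\lceil2^{L_0}P(A)\rceil$ equiprobable parts. This does not change $\alpha$ and does not decrease $\Delta$. Now there are at most $2^{L_0+1}$ cells, each of probability at most $2^{-L_0}$.

Let $\nu_l$ be the empirical law, on the cells, of $Z_h,Z_{2h},\dots,Z_{2^lh}$. Let $\mathcal H$ denote entropy in bits. The binary entropy of $t$ is at most $2\sqrt{t(1-t)}$ (\cite{Lin}). Applying this to each cell, we obtain for any two probability vectors
$$
\mathcal H\Big(\frac{\nu+\nu'}2\Big)-\frac{\mathcal H(\nu)+\mathcal H(\nu')}2\ge1-\langle\sqrt\nu,\sqrt{\nu'}\rangle.
$$
Put $u_l=\|\e\sqrt{\nu_l}\|_2^2\le1$. Stationarity and Lemma \ref{hilb} give
$$
\e\mathcal H(\nu_{l+1})-\e\mathcal H(\nu_l)\ge1-u_l-8\alpha(h).
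$$
Here $\mathcal H(\nu_0)=0$ and $\mathcal H(\nu_L)\le L_0+1$. Also
$$
u_l\le\sum_A\p(\nu_l(A)>0)P(A)\le2^{l-L_0},
$$
so $\sum_{l<L_0}(1-u_l)\ge L_0-1$. Summation over $l<L$ therefore yields
$$
\sum_{L_0\le l<L}(1-u_l)\le2+8L\alpha(h).
$$
Since $L-L_0$ is of order $L$ and $\alpha(h)\to0$, we have $1-u_l=o(1)$ for some $l<L$. With an independent copy $\nu_l'$ of $\nu_l$,
$$
\e\|\nu_l-P\|_1\le\e\|\nu_l-\nu_l'\|_1\le2\,\e\|\sqrt{\nu_l}-\sqrt{\nu_l'}\|_2\le2\sqrt{2(1-u_l)}=o(1).
$$
Finally, $[1,N]$ splits into progressions with step $h$ and length $2^l$, and fewer than $h2^L=o(N)$ other indices. Subadditivity completes the proof. $\square$

\vskip0.2cm
{\it Proof of Lemma \ref{mid}.}
Let $a\ge b\ge0$ and $t=G/r$. If $b\ge ae^{-2t}$, then $(a+b)/2\le\sqrt{ab}\cosh t$. Otherwise $(a+b)/2\le ae^{-t}\cosh t$. Since $\cosh t\le e^{t^2/2}$, in both cases
$$
\Big(\frac{a+b}2\Big)^r\le e^{G^2/(2r)}\big((ab)^{r/2}+e^{-G}(a^r+b^r)\big).
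$$
Now sum over the coordinates. $\square$

\vskip0.2cm
{\it Proof of Lemma \ref{pois}.}
Let $\mathcal F_-$ be generated by the numbers of clusters with a given mark and a given nonempty trace on $(-\infty,0]$. Define $\mathcal F_+$ in the same way for $[h,\infty)$. These $\sigma$-algebras contain the past and the future of $W$. Each is generated by the Poisson counts of disjoint sets of finite intensity. Let $\Pi_\pm$ be the orthogonal projections of $\ell^2(\omega)$ onto the closed spans of the indicators of these sets. The supremum in the lemma equals $\|\Pi_-\Pi_+\|$.

The Wiener--It\^o expansion (\cite{LP}, Ch.~18) identifies $L^2$ of the Poisson process with the orthogonal sum of the symmetric tensor powers of $\ell^2(\omega)$. Products of Charlier polynomials in counts of disjoint sets correspond to symmetrized tensor products of the indicators. Thus the kernel of order $s$ of an $\mathcal F_\pm$-measurable variable is fixed by $\Pi_\pm^{\otimes s}$. The components of order $s\ge1$ of two such variables therefore have correlation at most $\|\Pi_-\Pi_+\|^s\le\|\Pi_-\Pi_+\|$. It remains to sum over $s$ and use the Cauchy--Schwarz inequality. $\square$

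\end{document}
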